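# The Sample Complexity of Boosting Methods for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffy and Helmbold showed that a base learner with edge $\epsilon$ and pseudo-dimension $q$ can be leveraged to predict a $[-B,B]$-valued target within $2\eta$ on all but a $\rho$ fraction of the domain. Their sample size is polynomial in $B/\eta$. We prove that, under their edge assumption and for small $\eta$, the worst-case sample complexity at confidence $1-\delta$ is
$$\Theta\left(\frac1\rho\left(\frac{q}{\epsilon^2}\,\ln^2\frac B\eta\;\ln\frac{q\ln(B/\eta)}{\epsilon}+\ln\frac1\delta\right)\right).$$
The upper bound is attained efficiently, and the lower bound holds for every learner. If the edge also survives small perturbations of the master function, the sample complexity drops to $\Theta((q/\epsilon^2+\ln(1/\delta))/\rho)$ for $q=\Omega(\ln(1/\epsilon))$, and their unmodified algorithm is optimal. This second result rests on a distribution-free bound for approximate interpolation in linear spaces that has no $\ln(1/\rho)$ factor.

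**Keywords:** boosting, regression, sample complexity, approximate interpolation, lower bounds

## 1. Introduction

We study noise-free regression. A learner sees $m$ points drawn IID from an unknown distribution $\mathcal P$ on a domain $X$, with labels $y_i=g(x_i)$ given by an unknown $g:X\to[-B,B]$. Its output $F$ is judged at a tolerance $\tau$ by
$$\mathrm{er}_\tau(F)=\mathcal P\{x:|F(x)-g(x)|\ge\tau\}.$$
The goal is to make this at most $\rho$ with probability at least $1-\delta$.

A leveraging algorithm builds $F$ from the answers of a base learner. The algorithm ExpIterLev of Duffy and Helmbold (2002) repeatedly asks for a function that is correlated with the signs of the current residuals. Suppose that the answers come from a class of pseudo-dimension $q$ and have correlation, or *edge*, at least $\epsilon$. Their main generalization result, Theorem 4.13, says that fitting the sample to accuracy $\eta$ gives $\mathrm{er}_{\eta+\gamma}(F)\le\rho$. With the best choice of parameters, it requires
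$$m=\tilde O\left(\frac{qB^4}{\epsilon^4\gamma^2\rho}\right)\tag{1}$$
examples. The number of iterations is logarithmic in the accuracy, but the number of examples is polynomial in it.

This paper determines how many examples are needed. Take $\gamma=\eta$ and write $L=\ln(B/\eta)$. There are three contributions.

First, under the edge assumption we give an algorithm, MedExpLev, that uses $O((\Delta+\ln(1/\delta))/\rho)$ examples, where
$$\Delta=\frac q{\epsilon^2}\;L\;\ln\left(\frac{B\ln(3q)}{\eta\,\epsilon}\right)\ln\left(\frac{qL}\epsilon\right).\tag{2}$$
We prove a matching lower bound for all learners whenever $q\ge3$ and
$$B/\eta\ge\left(\ln(3q)/\epsilon\right)^{c_0},\tag{3}$$
where $c_0$ is an absolute constant. In this range the middle logarithm in (2) is $\Theta(L)$. All three logarithmic factors are therefore necessary.

Second, we consider base learners whose edge persists when the master function is slightly perturbed. Under this stronger assumption $\Delta$ can be replaced by $q/\epsilon^2$, which does not involve $B$ or $\eta$. ExpIterLev itself attains this bound, and the bound is optimal for $q=\Omega(\ln(1/\epsilon))$.

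Third, we show that in any $d$-dimensional linear space, *every* function that fits the sample within $\eta$ has $\mathrm{er}_{2\eta}=O((d+\ln(1/\delta))/m)$. No assumption is made on the distribution, the range of the functions or their coefficients.

We use the following notation. The base class $\mathcal F$ consists of functions $X\to[-1,1]$. Its pseudo-dimension, the VC dimension of the sets $\{(x,t):f(x)\ge t\}$, is at most $q$, where $q\ge1$. A master function $F=\sum_t\alpha_tf_t$ has *weight* $\sum_t|\alpha_t|$ and *residuals* $r_i=y_i-F(x_i)$. Samples have at least three examples and may contain repetitions. The generalization bounds assume $\epsilon\le1/4$ and $\eta\le B/3$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants. The usual measurability conditions are assumed.

Section 2 reviews earlier work. Section 3 presents the algorithms and summarizes their guarantees. Section 4 contains the formal statements and proofs, and Section 5 concludes. Two lemmas are proved in the appendix.

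## 2. Relation to other work

### 2.1. Classification

Freund and Schapire (1997) bounded the error of AdaBoost by counting the combinations it can output. Larsen and Ritzert (2022) found the optimal sample size for boosting classifiers, $\Theta((q/\epsilon^2+\ln(1/\delta))/\rho)$, and Larsen (2023) attained it by bagging. AdaBoost alone can lose a logarithmic factor (Høgsgaard, Larsen, & Ritzert, 2023).

Da Cunha, Larsen, and Zou (2026) refine these bounds using a parameter of Alon et al. (2021): the size of the largest set on which every labeling admits an edge.

### 2.2. Regression

Bound (1) comes from the theorem of Anthony and Bartlett (2000) on approximate interpolation, applied to all combinations of weight at most $K$, where $K=\Omega(B/\epsilon)$. More careful normalization and the techniques of Section 2.1 can sharpen this route. A factor $K^2/\gamma^2$ remains, however, because the route depends on the fat-shattering dimension of that class.

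Boosting by medians is due to Kégl (2003) and was developed by Hanneke, Kontorovich, and Sadigurschi (2019). It needs base functions that already meet the final tolerance on more than half of the distribution. Attias et al. (2023) and Høgsgaard, Larsen, and Zou (2026) analyze realizable regression in terms of dimensions of a given target class. They do not determine those dimensions under an assumption on residual edges.

Our first upper bound combines known tools: counting, median boosting and bagging. The new point is that the resulting bound is exact, which is shown by the construction in Section 4.3. That construction stores the index of a function in its real values, an idea that goes back to Bartlett, Long, and Williamson (1996).

For linear spaces, the classical sample bounds for approximate interpolation contain the term $d\ln(1/\rho)/\rho$ (Anthony et al., 1996). The closest result without this logarithm that we know is due to Hayakawa, Lyons, and Oberhauser (2023), who show that a random symmetric polytope contains a multiple of a Tukey depth region. In dual form, a function that is small on the sample lies in a multiple of the *convex hull* of the functions with small tail probability. That set of functions need not be convex, so this does not give the tail bound we need. Alon et al. (2026) remove a similar logarithm from the size of the smallest net for halfspaces with margin. Our statement concerns an IID sample and all of its interpolants.

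### 2.3. Sample relabeling

No base class has edge $\epsilon$ for every labeling of more than $Cq/\epsilon^2$ points. An edge assumption for regression must therefore say which relabelings it covers.

Duffy and Helmbold place their assumption on the calls made by ExpIterLev, and Definition 3.1 does the same. MedExpLev uses that assumption on resamples of the training set. If it is granted only for the single run on the training set, Theorem 4.2 still replaces the polynomial dependence on accuracy in (1) by a polylogarithmic one. The lower bound applies to both readings.

## 3. Methodology and algorithms

### 3.1. ExpIterLev

The subroutine ExpLev receives a sample of size $m$, an initial master $F$ and a target accuracy $\eta'$, and sets $s=\ln(m)/\eta'$. As long as $\max_i|r_i|>\eta'$, it calls the base learner with labels $\tilde y_i=\mathrm{sign}(r_i)$ and distribution $D_i\propto|\sinh(sr_i)|$. The answer $f\in\mathcal F$ has edge $\sum_iD_i\tilde y_if(x_i)$. Let $\hat\epsilon$ be the smaller of this edge and a parameter $\epsilon_{max}$. The master becomes $F+\alpha f$, where
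$$\alpha=\frac1s\,\mathrm{artanh}\left(\hat\epsilon\;\frac{\sum_i|\sinh(sr_i)|}{\sum_i\cosh(sr_i)}\right).\tag{4}$$
ExpIterLev starts from $F=0$. It calls ExpLev with the targets $\max_i|y_i|/z^j$ for $j=1,2,\ldots$, where $z>1$, until all residuals have magnitude at most $\eta$.

**Definition 3.1.** A base learner *has edge $\epsilon$ for $g$* if, whenever ExpIterLev is run on a sample labeled by $g$, all of its answers have edge at least $\epsilon$.

As in Duffy and Helmbold's theorem, only the answers are constrained. The base learner may choose them using the labeled sample, the parameters and the history of the run.

Our upper bounds use the settings $z=2$ and $\epsilon_{max}=1/2$ that they suggest. By their Theorem 4.12, a run in which all edges are at least $\epsilon$ ends within $T_m$ calls and has weight at most $K$, where
$$T_m=\left\lceil\frac{6(2\ln m+1)}{\epsilon^2}\right\rceil\left\lceil\log_2\frac B\eta\right\rceil=O\left(\frac{L\ln m}{\epsilon^2}\right),\qquad K=\frac{14B}{\epsilon^2}.\tag{5}$$

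### 3.2. MedExpLev

The masters of ExpIterLev become more complex as $m$ grows. MedExpLev avoids this by running it only on resamples of size $n=\lceil C_1\Delta\rceil$, where $C_1$ is a large absolute constant. It rounds the resulting masters and combines them by medians.

Let $F=\sum_{t\le T}\alpha_tf_t$ have nonnegative coefficients and weight at most $K$. Shorter sums are padded with zero coefficients. To *round $F$ at scale $\gamma$*, put $M=\lceil6K/\gamma\rceil$, replace each $f_t$ by $\lfloor Mf_t\rfloor/M$, and round each $\alpha_t$ down to a multiple of $\gamma/(6T)$. The result $\hat F$ satisfies
$$\|F-\hat F\|_\infty\le K/M+\gamma/6\le\gamma/3.\tag{6}$$

> **Input:** a sample $S$, a base learner, and parameters $\epsilon,q,B,\eta,\delta$.
>
> **Procedure Weak$(D)$**, for a distribution $D$ on $S$:
> 1. Draw $n$ examples from $D$ and run ExpIterLev on them to accuracy $\eta$.
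> 2. Round the output at scale $\eta$, with $T=T_n$, to obtain $\hat F$.
> 3. Let $\chi(x)=+1$ if $|\hat F(x)-g(x)|\le4\eta/3$, and $\chi(x)=-1$ otherwise.
> 4. If $D\{\chi=-1\}\le1/4$, return $\chi$ and store $\hat F$. Otherwise go to step 1.
>
> **Main procedure:**
> 1. Label all points of $S$ by $+1$ and run bagged AdaBoost (Fact 2 below) with Weak.
> 2. In each bag, take the pointwise weighted median of the stored functions $\hat F$, using AdaBoost's weights.
> 3. Output the pointwise median $H$ of these functions over the bags.

*Figure 1.* The MedExpLev algorithm. Each $\chi$ is evaluated only at training points, where $g$ is known.

Theorems 4.3 and 4.4 give the following.

**Corollary 3.2.** *Suppose that $q\ge3$, $\rho\le1/8$, $\delta\le1/100$ and (3) holds. Given a base learner with edge $\epsilon$, the worst-case number of examples needed to achieve $\mathrm{er}_{2\eta}\le\rho$ with probability $1-\delta$ is*
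$$\Theta\left(\frac1\rho\left(\frac{qL^2}{\epsilon^2}\ln\frac{qL}\epsilon+\ln\frac1\delta\right)\right),$$
*and MedExpLev attains it.*

### 3.3. Stable edges

Since ExpLev accepts an initial master, one can ask that the edge survive a restart from a nearby function.

**Definition 3.3.** A base learner has *stable edge $\epsilon$ for $g$* if it has edge $\epsilon$ for $g$ and there is a $\kappa>0$ with the following property. Let $F$ be an output of ExpIterLev on a sample labeled by $g$, at any accuracy. Let $v$ be a linear combination of functions in $\mathcal F$ of weight at most $\kappa$. Then all edges are at least $\epsilon$ when ExpLev is started on that sample from $F+v$, with any target accuracy.

This holds, for example, if the base learner has an edge on the residuals of every linear combination. Although $\kappa$ may be arbitrarily small, the condition is strong: Lemma 4.8 shows that it bounds the dimension of the span of $\mathcal F$. Theorem 4.9 then gives the following.

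**Corollary 3.4.** *With a stable edge $\epsilon$, ExpIterLev achieves $\mathrm{er}_{2\eta}\le\rho$ with probability $1-\delta$ from $O((q/\epsilon^2+\ln(1/\delta))/\rho)$ examples. For $q\ge C\ln(1/\epsilon)$, $\rho\le1/8$ and $\delta\le1/100$, this is optimal in the worst case up to a constant factor.*

## 4. Proofs of main results

We use Sauer's lemma and four known facts.

**Fact 1** (Blumer et al., 1989). Suppose that a family of sets has at most $\Pi$ traces on any $2m$ points. With probability at least $1-\delta$, every member that is missed by an IID sample of size $m$ has probability $O(\ln(2\Pi/\delta)/m)$. In particular, let the VC dimension be at most $v$, where $v\ge1$. There is an absolute constant $C_0$ such that, with probability at least $1/2$, a sample of size at least $C_0v$ meets all members of probability above $1/4$.

**Fact 2** (Larsen & Ritzert, 2022; Larsen, 2023; see Theorems 1 and 2 of da Cunha et al., 2026). Suppose that for every distribution on the training set, a weak learner returns a classifier of error at most $1/4$ from a fixed class of VC dimension at most $v$, where $v\ge1$. Bagged AdaBoost draws $O(\ln(m/\delta))$ bootstrap samples and calls the weak learner $O(\ln m)$ times on each. It outputs the majority of the resulting weighted majority votes. With probability at least $1-\delta$, its error is $O((v+\ln(1/\delta))/m)$.

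**Fact 3** (Ehrenfeucht et al., 1989). Let $\rho\le1/8$ and $\delta\le1/100$. Learning all binary functions on $N\ge2$ points to error $\rho$ with probability $1-\delta$, under every distribution, requires $\Omega((N+\ln(1/\delta))/\rho)$ examples.

**Fact 4** (the entropy integral bound; see van der Vaart & Wellner, 1996). For any points $x_1,\ldots,x_n$ and independent uniform signs $\sigma_i$,
$$\mathbf E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i)\le C\sqrt{q/n}.$$

### 4.1. Performance of ExpIterLev

We begin by counting the error sets of rounded masters.

**Lemma 4.1.** *Fix $g,\eta,\gamma$ and $T$. Let $F$ range over the $T$-term sums with nonnegative coefficients and weight at most $K$, and let $\hat F$ be its rounding at scale $\gamma$. The sets*
$$E_F=\{x:|\hat F(x)-g(x)|>\eta+\gamma/3\}$$
*have at most $(2TM)^T(2eMp/q)^{qT}$ traces on any $p\ge q$ points. Their VC dimension is $O(qT\ln(2TM))$.*

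**Proof:** On $p$ points, $\lfloor Mf\rfloor$ is determined by the $2Mp$ comparisons $f(x_i)\ge j/M$ with $-M<j\le M$. By Sauer's lemma it has at most $(2eMp/q)^q$ restrictions. Each rounded coefficient has at most $TM+1\le2TM$ values. This proves the first claim.

If $p\ge q$ points are shattered, then $u=p/(qT)$ satisfies $2^u\le4e(TM)^2u$. Hence $u=O(\ln(2TM))$. □

This already improves (1) for the original algorithm, using only the edges of one run.

**Theorem 4.2.** *Let $0<\gamma\le B$. With probability at least $1-\delta$ over the sample, if all edges in the run of ExpIterLev are at least $\epsilon$, then its output satisfies*
$$\mathrm{er}_{\eta+\gamma}(F)\le\frac Cm\left(\frac q{\epsilon^2}\,\ln m\;\ln\frac B\eta\;\ln\frac{mB}\gamma+\ln\frac1\delta\right).$$

**Proof:** We may assume that $m\ge qT_m$, since otherwise the bound exceeds 1. Then $\epsilon^{-2}\le T_m\le m$ and $M=O(mB/\gamma)$. By Lemma 4.1, the logarithm of the number of traces on $2m$ points is $O(qT_m\ln(mB/\gamma))$.

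By (6), the set $E_F$ contains no sample point, and $|F-g|\le\eta+2\gamma/3$ outside it. Now apply Fact 1 and (5). □

### 4.2. Performance of MedExpLev

**Theorem 4.3.** *Suppose that the base learner has edge $\epsilon$ for $g$. With probability at least $1-\delta$, the output of MedExpLev satisfies*
$$\mathrm{er}_{2\eta}(H)\le C\,\frac{\Delta+\ln(1/\delta)}m .$$
*The expected number of runs of ExpIterLev is $O(\ln m\,\ln(m/\delta))$. Each run uses $O(\Delta)$ examples and makes $O(\epsilon^{-2}L\ln(qL/\epsilon))$ calls to the base learner.*

**Proof:** Put $\ell=\ln(qL/\epsilon)$ and $L'=\ln(B\ln(3q)/(\eta\epsilon))$, so that $\Delta=q\epsilon^{-2}LL'\ell$. Each of $L,L',\ell$ exceeds 1. For $C_1\ge3$ and $\gamma=\eta$,
$$\ln n=O(\ell+\ln C_1),\qquad \ln(2T_nM)=O\big(L+\ln(1/\epsilon)+\ln\ln n\big)=O(L'+\ln C_1).$$
By (5) and Lemma 4.1, all possible classifiers $\chi$ lie in a fixed class of VC dimension at most $v=C\Delta\ln^2C_1$, where $C$ does not depend on $C_1$. Fix $C_1$ so large that $n\ge C_0v$. Then $v=O(\Delta)$.

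In each attempt made by Weak, (6) shows that $\chi=+1$ on the $n$ drawn examples. By Fact 1 the attempt succeeds with probability at least $1/2$. So Weak is a weak learner in the sense of Fact 2, and it needs at most two attempts on average. This gives the claims about running time.

By Fact 2, the final vote equals $+1$ outside a set of probability $O((\Delta+\ln(1/\delta))/m)$. We may take all ties to be resolved as $-1$, by exchanging the names of the two labels if necessary.

Let $x$ be a point where the final vote is $+1$, and let $I=[g(x)-4\eta/3,\,g(x)+4\eta/3]$. In more than half of the bags, more than half of the weight is on functions with $\hat F(x)\in I$. The weighted medians of these bags lie in $I$, and therefore so does $H(x)$. □

### 4.3. A matching lower bound

**Theorem 4.4.** *There is an absolute constant $c_0$ such that the following holds whenever $q\ge3$ and (3) is satisfied. There are a finite domain $X$ with*
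$$|X|\ge c\,\frac{qL^2}{\epsilon^2}\ln\frac{qL}{\epsilon},$$
*a class $\mathcal F$ of pseudo-dimension at most $q$, and a single base learner that has edge $\epsilon$ for all the targets*
$$g_\sigma=B-4\eta+4\eta\sigma,\qquad\sigma\in\{0,1\}^X.$$
*The class is closed under negation and contains zero. The edge holds for every sample size, every target accuracy, every $z>1$ and every $\epsilon_{max}\in[\epsilon,1)$.*

*Consequently, for $\rho\le1/8$ and $\delta\le1/100$, any learner that achieves $\mathrm{er}_{2\eta}\le\rho$ with probability $1-\delta$ for all these targets and all distributions needs $\Omega((\Delta+\ln(1/\delta))/\rho)$ examples.*

The base learner first gives nearly constant answers, so that the residuals shrink slowly and stay positive. Small variations in those answers copy $\sigma$ into the master. There is time for about $L\ln(m)/\epsilon^2$ copying passes, and each pass transfers about $qL$ bits.

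**Proof:** *Parameters.* Let $\lambda=B/\eta$ and define
$$k=\left\lfloor\frac{q-1}2\right\rfloor,\qquad R_0=\frac{L}{48\epsilon^2},\qquad R=\lfloor R_0\ln\max(k,R_0)\rfloor,$$
$$b=\left\lfloor\tfrac18\log_2\lambda\right\rfloor,\qquad N=R2^b,\qquad h=\lambda^{-1/2}.$$
Condition (3) gives $\lambda\ge8^{c_0}$ and $R\le2L^2\lambda^{4/c_0}$. For large enough $c_0$ we therefore have
$$R_0\ge3,\qquad b\ge1,\qquad\lambda^{1/8}>9,\qquad R\le\lambda^{1/8},\qquad N\le\lambda^{1/4}.\tag{7}$$

Let $X=[k]\times[R]\times[b]$. We view it as $k$ *blocks*, each made of $R$ *rows* of length $b$. Since $q\le4k$, we have $qL/\epsilon\le192kR_0$, and so $\ln\max(k,R_0)=\Omega(\ln(qL/\epsilon))$. Thus $|X|=kRb$ has the claimed size, which is $\Omega(\Delta)$ by (3).

*The base class.* List the $2^b$ subsets of each row of $[R]\times[b]$ as $A_1,\ldots,A_N$. For $\nu\in[N]$ and $\theta\in[0,1]$, define on $[R]\times[b]$ the function
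$$\phi_{\nu,\theta}=\epsilon\left(1+h(\nu-1)+h\theta\,\mathbf 1_{A_\nu}\right).$$
Its values lie in $[\epsilon,\epsilon(1+Nh)]\subseteq[\epsilon,2\epsilon]$. It is nondecreasing in $\theta$, and $\phi_{\nu,1}\le\phi_{\nu+1,0}$. Hence the set $\mathcal C$ consisting of all $\pm\phi_{\nu,\theta}$ and the constants $0,\pm1$ is totally ordered pointwise.

Let $\mathcal F_1$ contain the functions whose restriction to each block belongs to $\mathcal C$. A totally ordered class cannot pseudo-shatter two points, so $\mathcal F_1$ has pseudo-dimension at most $k$.

Let $\mathcal F_2$ contain the $\{0,\pm1\}$-valued functions with at most $k$ nonzero values. Its pseudo-dimension is also at most $k$. Indeed, on a pseudo-shattered set, the pattern opposite to that of the zero function requires a nonzero value at every point.

Put $\mathcal F=\mathcal F_1\cup\mathcal F_2$. On any $2k+2$ pairs $(x,t)$, Sauer's lemma gives fewer than $2^{2k+1}$ patterns for each part. So $\mathcal F$ has pseudo-dimension at most $2k+1\le q$.

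*The base learner.* Consider a run on a sample of size $m$. If $m\le k$, the base learner always returns a function in $\mathcal F_2$ that matches the signs of the residuals. This has edge 1.

Now let $m>k$ and $J=\min(m,R)$. The sample meets at most $J$ rows of each block. Moreover,
$$J\le R_0\ln m.\tag{8}$$
For $m\le R_0$ this follows from $J\le m$. For $m>R_0$ it follows from $J\le R$ and $m>\max(k,R_0)$.

The base learner makes $J$ *passes*. For pass $j$ and block $a$, consider the $j$th row of that block that meets the sample. Choose $\nu(a,j)$ so that $A_{\nu(a,j)}$ is the set of sample points in this row with $\sigma=1$. If there is no such row, use the empty set. Let $f_\theta\in\mathcal F_1$ equal $\phi_{\nu(a,j),\theta}$ on each block $a$.

If $f_\theta$ receives the coefficient $\alpha$, the master gains a constant on each block and an additional $\alpha\epsilon h\theta$ on the selected points. The base learner keeps the total of these additional amounts over the current pass. It answers $f_1$ if this leaves the total below $4\eta$. Otherwise it answers with an $f_\theta$ that makes the total exactly $4\eta$, and the pass ends. Such a $\theta$ exists because, by (4), $\alpha\epsilon h\theta$ is continuous in $\theta$ and vanishes at $\theta=0$.

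After the last pass, the master equals $4\eta\sigma$ plus a blockwise constant on the sample. The residuals are then constant on each block. From that point on, the base learner returns the blockwise sign of the residuals. This function lies in $\mathcal F_1$, has edge 1, and keeps the residuals blockwise constant.

*The edges during the passes.* We show by induction that all residuals are positive at every call made during the passes. This suffices, because all labels are then $+1$ and the edge of $f_\theta$ lies in $[\epsilon,2\epsilon]$.

Let $W$ be the current weight and put $U=B-\epsilon W$. The master takes values in $[\epsilon W,\epsilon W(1+Nh)]$. Therefore, whenever $U\ge0$,
$$U-4\eta-BNh\le r_i\le U.\tag{9}$$

Assume that the residuals were positive at all earlier calls. Within one pass, the calls that do not end it satisfy $\epsilon h\sum\alpha<4\eta$. Together they reduce $U$ by less than $4\eta/h=4Bh$.

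Next consider a call that ends a pass. ExpLev makes a call only when its target $\eta'$ is below $\max_ir_i$, which is at most $U$. Since $\hat\epsilon\le2\epsilon\le1/2$, equation (4) gives
$$\alpha\le\frac{3\epsilon}s=\frac{3\epsilon\eta'}{\ln m}\le\frac{3\epsilon U}{\ln m}.$$
Such a call multiplies $U$ by at least $1-3\epsilon^2/\ln m\ge\exp(-6\epsilon^2/\ln m)$.

Initially $U=B$, and there are at most $J$ passes. By (8), at the current call
$$U\ge B\exp(-6\epsilon^2J/\ln m)-4BhJ\ge B\lambda^{-1/8}-4BhR>0 .$$
Using (7), (9) and $\eta=Bh^2$, we obtain
$$r_i/B\ge\lambda^{-1/8}-(4R+4h+N)h\ge\lambda^{-1/8}-9\lambda^{-1/4}>0 .$$
This completes the induction.

*The sample size.* The base learner uses $\sigma$ only on the labeled sample of the run. A learner can therefore simulate it, and gains no information from it. The inequality $|H(x)-g_\sigma(x)|<2\eta$ determines $\sigma(x)$ from $H(x)$. A successful learner thus learns all binary functions on $X$, and Fact 3 applies. □

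### 4.4. Approximate interpolation in linear spaces

This subsection does not involve boosting. We first need a lemma that reduces an arbitrary distribution to one supported in a Euclidean ball.

**Lemma 4.5.** *Let $z_1,\ldots,z_n$ be IID vectors in $\mathbb R^d$, let $k=2d$, and let $n$ be a positive multiple of $2k$. One can select $w_1,\ldots,w_k$ from these vectors, with repetitions allowed, so that with probability at least $1-\delta$ the complement of*
$$\mathcal E=\Big\{\sum_ja_jw_j:\|a\|_2\le1\Big\}$$
*has probability at most $2(k\ln4+\ln(1/\delta))/n$.*

**Proof:** See Appendix. □

The second lemma is the key step. It says that doubling the sample shrinks the set of interpolants by a factor that depends only on the dimension.

**Lemma 4.6.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^k$. Let $a_1,a_2,\ldots$ be IID vectors with $\|a_i\|_2\le1$, and put*
$$Q_n=\{u:|\langle u,a_i\rangle|\le1\text{ for all }i\le n\}.$$
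*Then $\mathbf E[\mu(Q_n)/\mu(Q_{2n})]\le2^k$ for every $n\ge1$.*

**Proof:** See Appendix. □

We combine these lemmas with a volume argument of the kind used in PAC-Bayesian analysis (McAllester, 1999; Herbrich & Graepel, 2002).

**Theorem 4.7.** *Let $V$ be a linear space of real functions on $X$ of dimension at most $d$, where $d\ge1$, and let $\theta>0$. For every $\mathcal P$, with probability at least $1-\delta$, every $v\in V$ with $\max_{i\le m}|v(x_i)|\le1$ satisfies*
$$\mathcal P\{|v|\ge1+\theta\}\le C\,\frac{d\ln(2+1/\theta)+\ln(1/\delta)}m .$$

**Proof:** Put $k=2d$. We may assume that $\theta\le1$ and $m\ge6k$. Let $n$ be the largest multiple of $2k$ with $3n\le m$, so that $n\ge m/6$.

Choose $d$ functions spanning $V$, and let $z(x)\in\mathbb R^d$ be the vector of their values at $x$. Apply Lemma 4.5, with failure probability $\delta/3$, to the first $n$ sample points. Condition on these points from now on. Write the selected vectors as $w_j=z(\xi_j)$, where the $\xi_j$ are sample points.

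If $z(x)\in\mathcal E$, let $a(x)\in\mathbb R^k$ be the vector of least norm with $z(x)=\sum_ja_j(x)w_j$. Otherwise let $a(x)=0$. In both cases $\|a(x)\|_2\le1$. For $v\in V$, put $\bar v=(v(\xi_1),\ldots,v(\xi_k))$. Then
$$v(x)=\langle\bar v,a(x)\rangle\quad\text{whenever }z(x)\in\mathcal E.\tag{10}$$

Define $Q_n$ and $Q=Q_{2n}$ from the vectors $a(x)$ of the next $2n$ sample points. If $|v|\le1$ on the whole sample, then $\bar v\in Q$ and $\|\bar v\|_2^2\le k$.

Set $\beta=\theta/3$ and
$$\rho_0=\frac{k\ln(2\sqrt e/\beta)+\ln(36/\delta^2)}n .$$
Let $p(u)=\mathcal P\{|\langle u,a(x)\rangle|>1\}$ and $\mathcal U=\{u:p(u)\ge\rho_0\}$. A fixed $u\in\mathcal U$ satisfies $n$ fresh constraints with probability at most $e^{-\rho_0n}$. Hence $\mathbf E[\mu(Q\cap\mathcal U)/\mu(Q_n)]\le e^{-\rho_0n}$.

Apply Markov's inequality to this ratio and to the ratio in Lemma 4.6. With probability at least $1-2\delta/3$,
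$$\mu(Q\cap\mathcal U)\le\frac9{\delta^2}\,2^ke^{-\rho_0n}\mu(Q)=\frac14\,\beta^ke^{-k/2}\mu(Q).\tag{11}$$

Assume (11), and suppose that some $\bar v\in Q$ with $\|\bar v\|_2^2\le k$ has
$$\mathcal P\{|\langle\bar v,a(x)\rangle|\ge1+\theta\}\ge2\rho_0.\tag{12}$$
For $w\in Q$, both points $u_\pm=(1-\beta)\bar v\pm\beta w$ lie in $Q$, because $Q$ is convex and symmetric. At each $x$ counted in (12),
$$\max_\pm|\langle u_\pm,a(x)\rangle|\ge(1-\beta)(1+\theta)>1 .$$
So $p(u_+)+p(u_-)\ge2\rho_0$, and at least one of $u_\pm$ lies in $\mathcal U$. By the symmetry of $\mu$, the set
$$Q^+=\{w\in Q:(1-\beta)\bar v+\beta w\in\mathcal U\}$$
has measure at least $\mu(Q)/2$.

Convexity gives $\|(1-\beta)\bar v+\beta w\|_2^2\le k+\|w\|_2^2$. A change of variables in the Gaussian integral now yields
$$\mu(Q\cap\mathcal U)\ge\mu\big((1-\beta)\bar v+\beta Q^+\big)\ge\beta^ke^{-k/2}\mu(Q^+)\ge\frac12\,\beta^ke^{-k/2}\mu(Q).$$
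This contradicts (11), since $\mu(Q)>0$.

Thus (12) fails for every $v$ that is bounded by 1 on the sample. By (10), each such $v$ has
$$\mathcal P\{|v|\ge1+\theta\}\le2\rho_0+\mathcal P\{z(x)\notin\mathcal E\}.$$
Lemma 4.5 bounds the last term, and the failure probabilities add up to at most $\delta$. □

### 4.5. Performance of ExpIterLev with a stable edge

**Lemma 4.8.** *If a base learner has stable edge $\epsilon$ for some target, then the span of $\mathcal F$ has dimension at most $Cq/\epsilon^2$.*

**Proof:** Suppose that the dimension is at least $n$, where $n\ge3$. Then there are points $x_1,\ldots,x_n$ on which the span realizes every vector in $\mathbb R^n$. By representing the $n$ coordinate vectors, we find a finite $\Lambda>0$ such that every $u\in\mathbb R^n$ is realized with weight at most $\Lambda\|u\|_\infty$.

Run ExpIterLev on these points to accuracy $\beta=\kappa/(2\Lambda)$. Let $F$ be its output and $r_i$ its residuals. Given $\sigma\in\{\pm1\}^n$, choose $v$ of weight at most $\kappa$ with $v(x_i)=r_i-\beta\sigma_i$. The residuals of $F+v$ are exactly $\beta\sigma_i$.

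Start ExpLev from $F+v$ with target $\beta/2$. Its first call has the uniform distribution and the labels $\sigma$. By stability, some $f\in\mathcal F$ satisfies $\frac1n\sum_i\sigma_if(x_i)\ge\epsilon$. This holds for every $\sigma$, so Fact 4 gives $\epsilon\le C\sqrt{q/n}$. □

The final averaging step is the one used for classifiers by Larsen and Ritzert (2022) and da Cunha et al. (2026).

**Theorem 4.9.** *Suppose that the base learner has stable edge $\epsilon$ for $g$, and let $\gamma>0$. With probability at least $1-\delta$, the output of ExpIterLev satisfies*
$$\mathrm{er}_{\eta+\gamma}(F)\le\frac Cm\left(\frac q{\epsilon^2}\ln\Big(2+\frac\eta\gamma\Big)+\ln\frac1\delta\right).$$
*Conversely, let $q\ge C\ln(1/\epsilon)$, $\rho\le1/8$ and $\delta\le1/100$. In the worst case under this assumption, every learner needs $\Omega((q/\epsilon^2+\ln(1/\delta))/\rho)$ examples to achieve $\mathrm{er}_{2\eta}\le\rho$ with probability $1-\delta$.*

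**Proof:** By Lemma 4.8, the span $V$ of $\mathcal F\cup\{g\}$ has dimension $O(q/\epsilon^2)$. Apply Theorem 4.7 to $v=(F-g)/\eta$ with $\theta=\gamma/\eta$.

The converse is inherited from classification. By Theorem 2 of da Cunha et al. (2026), for $d\ge C\ln(1/\epsilon)$ there is a $\pm1$-valued class of VC dimension at most $d$, on $\Omega(d/\epsilon^2)$ points, that contains a function of edge at least $\epsilon$ for every labeling and every distribution.

Take $d=\lfloor(q-2)/2\rfloor$. Adding the negatives and the zero function then keeps the pseudo-dimension at most $q$. The base learner that maximizes the edge has stable edge $\epsilon$ for every target. Since $2\eta\le B$, Fact 3 applies to the targets with values $\pm B$. □

## 5. Conclusions

Under Duffy and Helmbold's edge assumption, the polynomial cost of accuracy in their generalization bound can be replaced by a polylogarithmic one. Corollary 3.2 gives its exact order at high accuracy. With a stable edge the cost disappears, and their original algorithm is optimal. Theorem 4.7 also applies, with no edge assumption, to any base class with a finite-dimensional span, such as their example of monomials of bounded degree.

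Some questions remain. When (3) fails and $q\ge C\ln(1/\epsilon)$, Theorems 4.3 and 4.9 determine the sample complexity under Definition 3.1 only up to logarithmic factors. The base learner of Theorem 4.4 is real-valued and uses the history of the run, so smaller bounds may hold for classifiers or for memoryless base learners. Finally, MedExpLev outputs a median, and we do not know whether a single linear combination of the returned functions can match its bound.

## Appendix A: Technical lemmas

The first proof uses the exchange argument of optimal design (Fedorov, 1972) and the stable compression argument of Bousquet et al. (2020).

**Proof of Lemma 4.5:** Let $Z$ be a finite nonempty set of vectors with span $Y$. Let $w(Z)$ be the $k$-tuple from $Z$ that maximizes the determinant of $\Sigma=\sum_jw_jw_j^\top$ as an operator on $Y$. Ties are broken lexicographically in $(\mathbb R^d)^k$.

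We first show that the corresponding set $\mathcal E$ contains $Z$. This is trivial if $Y=\{0\}$. Otherwise the maximum is positive, so the tuple spans $Y$. For $z\in Z$, let $\Sigma'=\Sigma+zz^\top$. Then
$$\det\Sigma'=(1+z^\top\Sigma^{-1}z)\det\Sigma .$$
The $2d+1$ numbers $u^\top\Sigma'^{-1}u$, for $u=w_1,\ldots,w_k,z$, sum to $\dim Y\le d$. One of them is therefore below $1/2$. Deleting that vector leaves a $k$-tuple with determinant at least $\frac12\det\Sigma'$. Maximality forces $z^\top\Sigma^{-1}z\le1$.

The coefficients $a_j=w_j^\top\Sigma^{-1}z$ satisfy $\sum_ja_jw_j=z$ and $\|a\|_2^2=z^\top\Sigma^{-1}z\le1$. Hence $z\in\mathcal E$.

If $Z'\subseteq Z$ contains the entries of $w(Z)$, then $Z'$ also spans $Y$, and $w(Z')=w(Z)$. Now let $Z$ be the sample, and split the sample into $2k$ groups of equal size. Then $w(Z)=w(Z')$ for some union $Z'$ of $k$ groups.

For each fixed choice of $k$ groups, the set $\mathcal E$ computed from them is independent of the other $n/2$ vectors. If its complement has probability greater than $t$, it contains all those vectors with probability at most $e^{-tn/2}$. There are at most $4^k$ choices, and a union bound completes the proof. □

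The second proof uses the log-concavity of $\mu$ and the Khatri–Šidák inequality (Khatri, 1967; Šidák, 1967). The latter states that $\mu(A\cap S)\ge\mu(A)\mu(S)$ for every symmetric convex set $A$ and every slab $S=\{u:|\langle u,a\rangle|\le1\}$.

**Proof of Lemma 4.6:** Fix any $i$ vectors $a_1,\ldots,a_i$ in the unit ball. Let $Q$ be the intersection of their slabs, and let $Q^{(j)}$ be the intersection with the $j$th slab omitted. We claim that
$$\sum_{j=1}^i\left(\mu(Q^{(j)})-\mu(Q)\right)\le k\,\mu(Q).\tag{13}$$

For $t\ge0$, let $\psi_j(t)=\mu\{u\in Q^{(j)}:|\langle u,a_j\rangle|>t\}$. The $j$th term of (13) is $\psi_j(1)$. By symmetry,
$$\psi_j(t)=2\mu\{u\in Q^{(j)}:\langle u,a_j\rangle>t\},$$
so $\psi_j$ is log-concave.

Suppose that $\psi_j(1)>0$. Then $a_j\ne0$ and $\psi_j(0)=\mu(Q^{(j)})$. The Khatri–Šidák inequality and $\|a_j\|_2\le1$ give
$$\psi_j(1)/\psi_j(0)\le\Pr\{|N(0,1)|>1\}<1/e .$$
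By log-concavity, for $t>0$,
$$\psi_j(1+t)\le\psi_j(1)\big(\psi_j(1)/\psi_j(0)\big)^t\le e^{-t}\psi_j(1).$$
The bound $\psi_j(1+t)\le e^{-t}\psi_j(1)$ also holds when $\psi_j(1)=0$.

The sets $\{u\in Q^{(j)}:1<|\langle u,a_j\rangle|\le1+t\}$ are disjoint, since a point of the $j$th set violates only the $j$th constraint. They all lie in $(1+t)Q\setminus Q$. A change of variables gives $\mu((1+t)Q)\le(1+t)^k\mu(Q)$. Therefore
$$(1-e^{-t})\sum_j\psi_j(1)\le\sum_j\big(\psi_j(1)-\psi_j(1+t)\big)\le\big((1+t)^k-1\big)\mu(Q).$$
Dividing by $t$ and letting $t\to0$ proves (13).

Now fix $a_1,\ldots,a_{2n}$. Let $\bar\mu_i$ be the measure of the intersection of $i$ of their slabs, averaged over all sets of $i$ indices. Averaging (13) gives $\bar\mu_{i-1}\le(1+k/i)\bar\mu_i$. Hence
$$\frac{\bar\mu_n}{\bar\mu_{2n}}\le\exp\left(k\sum_{i=n+1}^{2n}\frac1i\right)\le2^k .$$
By exchangeability, $\mathbf E[\mu(Q_n)/\mu(Q_{2n})]=\mathbf E[\bar\mu_n/\bar\mu_{2n}]$, which proves the lemma. □
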